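# Recursive PCA Learns a Full Gaussian Eigenbasis from a Nearly Minimax Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The recursive Principal Component Analysis (PCA) algorithm underlying Oja's linear networks is analyzed for independent Gaussian inputs, a constant gain, and random initial weights. The standard guarantees need at least order $\lambda_1\operatorname{tr}C/g^2$ samples, where $C$ is the covariance, $\lambda_1$ its largest eigenvalue, and $g$ the eigenvalue gap. The factor $\operatorname{tr}C/g$ is replaced here by the relative rank of $C$. Consequently, a suitable gain gives all $n$ eigenvectors to accuracy $\varepsilon$ from $\lambda_1^2/(g\varepsilon)^2$ samples, up to logarithms, with $g$ the smallest gap. This is the minimax order, and it saves a factor that can be as large as $n$. A corresponding bound holds for minor components. For covariances of bounded condition number, the same sample size, up to logarithms, is attained by a new local Hebbian network with one shared, randomly gated feedback line per input. On an evenly spaced spectrum this network needs about $n^2$ samples, whereas the linearized Weighted Subspace Algorithm, with a bounded parameter ratio and any mean-square stable gain, has a time constant of order at least $n^3$.*

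**Keywords**—Neural networks, Oja's algorithm, Sample complexity, Relative rank, Weighted Subspace Algorithm, Minor components.

## 1. INTRODUCTION

Transform coding needs the individual eigenvectors of the input covariance, because a rotated basis of the principal subspace does not decorrelate the outputs. When many eigenvectors are wanted, some eigenvalues are necessarily close together. The number of samples that a learning rule needs to separate them is then its main cost.

Let $x(1),x(2),\ldots$ be independent zero-mean Gaussian vectors in $\mathbb R^n$. Their covariance $C$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_n>0$ and orthonormal eigenvectors $c_1,\ldots,c_n$. For an index $k<n$ with $\lambda_k>\lambda_{k+1}$, put

$$g_k=\lambda_k-\lambda_{k+1},\qquad \mu_k=\frac{\lambda_k+\lambda_{k+1}}2,\qquad r_k=\sum_{i=1}^n\frac{\lambda_i}{|\lambda_i-\mu_k|}.\tag{1}$$

The number $r_k$ is a version of the *relative rank*, which Jirak and Wahl (2023) used to analyze the sample covariance matrix. It satisfies

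$$\max\{k,\ \operatorname{tr}C/\lambda_1,\ 2\lambda_k/g_k\}\le r_k\le 2\operatorname{tr}C/g_k.\tag{2}$$

Oja (1992) derived linear networks from one recursive algorithm and studied their averaged differential equations. The Stochastic Gradient Ascent (SGA) network finds the eigenvectors by giving each neuron its own feedback signal. The Weighted Subspace Algorithm finds them with a shared signal and one fixed parameter per neuron. That analysis does not give the sample size of either method.

Finite-sample guarantees for the recursion were later proved by Jain, Jin, Kakade, Netrapalli, and Sidford (2016); Allen-Zhu and Li (2017); and Huang, Niles-Weed, and Ward (2021). Sums resembling (1) occur in the error bounds of Li, Wang, Liu, and Zhang (2018) and Liang (2023), after an initial phase. Chou and Wang (2020) treated a single neuron without explicit normalization. To the present author's knowledge, the general guarantees from a random start all need at least order $\lambda_1\operatorname{tr}C/g_k^2$ samples. In effect they treat every eigenvalue as if it were adjacent to the gap, as in the upper bound in (2).

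Section 2 defines the algorithms, including a new gated network. Section 3 shows that $\lambda_1r_k/g_k$ samples suffice for fixed accuracy, up to logarithms, and that this is nearly minimax for the full eigenbasis. Section 4 transfers the result to the gated network, at the cost of the condition number and further logarithms, and compares it with fixed neuron parameters. Section 5 treats minor components, and Section 6 states the limitations.

Matrix norms are spectral norms. The letter $K$ denotes an absolute constant that may change between occurrences, and $K_0$ is a sufficiently large absolute constant. For $N$ samples and failure probability $0<\delta<1/2$, write

$$\ell=\log(2nN/\delta).$$

## 2. RECURSIVE PCA AND ITS NETWORK FORMS

### 2.1. The Orthonormalized Recursion

Let $Q=(q_1\ldots q_p)$ be an $n\times p$ matrix with orthonormal columns. The basic algorithm (Oja & Karhunen, 1985; Oja, 1992) is

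$$Q(t)=\mathrm{GS}\big[(I+\gamma x(t)x(t)^T)Q(t-1)\big],\tag{3}$$

where GS denotes Gram–Schmidt orthonormalization and $\gamma>0$ is constant. The initial frame $Q(0)$ is uniformly distributed and independent of the inputs.

### 2.2. Two Networks with a Shared Feedback Signal

In both networks, neuron $j$ has weight vector $w_j$ and output $y_j=w_j^Tx$. One line per input coordinate carries a feedback vector $z$ common to all neurons.

*A. The Weighted Subspace Algorithm.* With fixed parameters $0<\theta_1<\cdots<\theta_p$, the rule of Oja, Ogawa, and Wangviwattana (1992) is

$$\Delta w_j=\gamma y_j(x-\theta_jz),\qquad z=\sum_{i=1}^p y_iw_i.\tag{4}$$

*B. The Gated Network.* Let $p\ge2$ and $L=\lceil\log_2p\rceil$. At each step, independently of everything else, choose $m$ uniformly from $1,\ldots,L$. Divide $1,\ldots,2^L$ into consecutive blocks of length $2^m$ and choose one uniformly. Call its first half $\mathcal I$ and its second half $\mathcal J$, ignoring indices above $p$. With $\alpha=2L\,2^{L-m}$, set

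$$\tilde w_j=w_j+\gamma y_jx,\qquad z=\sum_{i\in\mathcal I}y_i\tilde w_i,\tag{5}$$

$$w_j\leftarrow(1-\gamma y_j^2)\tilde w_j-\gamma\alpha\,\mathbf 1\{j\in\mathcal J\}\,y_jz.\tag{6}$$

Thus some neurons write to the line and others read from it. All neurons work in parallel. Apart from the broadcast choice of block, a weight uses only its own value, input, output, and feedback line. The index $j$ is the only individual parameter of a neuron.

Exactly one block has $i\in\mathcal I$ and $j\in\mathcal J$ for a given pair $i<j$, and it is chosen with probability $2/\alpha$. Hence

$$E\{\alpha\mathbf 1(i\in\mathcal I,\ j\in\mathcal J)\}=2,\qquad i<j,\tag{7}$$

which is the coefficient in the SGA network. This dyadic decomposition of a triangular matrix is classical; see Kwapień and Pełczyński (1970).

## 3. ANALYSIS OF THE RECURSION

Let $\Pi_k$ and $\hat\Pi_k$ be the orthogonal projectors on the spans of $c_1,\ldots,c_k$ and $q_1(N),\ldots,q_k(N)$, respectively. The three theorems below are proved in the Appendix.

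**THEOREM 1.** *For the Gaussian inputs and random start specified above, let $k\le p$, $k<n$, and $g_k>0$. If $K_0\gamma\lambda_1r_k\ell\le1$, then with probability at least $1-\delta$,*

$$\|\hat\Pi_k-\Pi_k\|\le K\sqrt{\gamma\lambda_1r_k\ell}+Kn^2r_k\delta^{-3}e^{-\gamma g_kN/4}.\tag{8}$$

The noise connecting two eigenvectors is damped at a rate given by the difference of their eigenvalues. Retaining these separate rates produces the sum (1) and permits a larger gain. The proof shows that the same gain is admissible from the random start.

**COROLLARY 1.** *Let $g>0$ be the minimum of $g_k$, and $r$ the maximum of $r_k$, over $k\le\min(p,n-1)$. Let $0<\varepsilon<1$ and $\gamma=20\ell/(gN)$. If*

$$N\ge K\,\frac{\lambda_1r\ell^2}{g\varepsilon^2},\tag{9}$$

*then with probability at least $1-\delta$, $\sin\angle(q_j(N),c_j)\le\varepsilon$ for every $j\le p$. For $p=n$ it is enough that*

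$$N\ge K\,\frac{\lambda_1^2\ell^3}{g^2\varepsilon^2}.\tag{10}$$

*Proof.* Apply Theorem 1 to each $k$ with $\delta/n$ in place of $\delta$. This at most doubles $\ell$. The second term of (8) is then at most $Kr/N$, so (9) makes the error at most $\varepsilon/2$. Now use $q_jq_j^T=\hat\Pi_j-\hat\Pi_{j-1}$. If $p=n$, then $|\lambda_i-\mu_k|\ge g|i-k-\frac12|$, which gives $r\le K\lambda_1\ell/g$. ∎

The following standard two-point bound shows that (10) is nearly best possible.

**LEMMA 1.** *Let $\varepsilon\le1/3$. Suppose an estimator, with unrestricted memory and computation, finds $c_k$ within sine $\varepsilon$ with probability at least $3/4$ for every Gaussian covariance having a given simple spectrum. Then*

$$N\ge\lambda_k\lambda_{k+1}/(9g_k^2\varepsilon^2).$$

*Proof.* Rotate $C$ in the plane of $c_k,c_{k+1}$ through an angle whose sine is $3\varepsilon$. The estimator distinguishes the two sample laws, so their total variation distance is at least $1/2$. By Pinsker's inequality their relative entropy is at least $1/2$. That relative entropy equals $9N\varepsilon^2g_k^2/(2\lambda_k\lambda_{k+1})$. ∎

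For $g\le1/n$, the spectrum $1,1-g,1-2g,\ldots$ has $\lambda_1\lambda_2\ge1/2$. Thus (10) is minimax, up to logarithms, among covariances with $\lambda_1\le1$ and all gaps at least $g$. When $\lambda_1/\lambda_n$ is bounded, it is nearly optimal for each individual simple spectrum.

As an example, take

$$\lambda_i=2-i/n,\qquad i=1,\ldots,n.\tag{11}$$

For fixed accuracy and ignoring logarithms, $n^2$ samples are necessary and sufficient, whereas $\lambda_1\operatorname{tr}C/g^2$ has order $n^3$. For $\lambda_i=i^{-a}$ with fixed $a>1$, one has $r_k=O(k\log 2k)$. The bound for the first $p$ eigenvectors then falls from $p^{2a+2}$ to $p^{a+2}$.

## 4. ANALYSIS OF THE SHARED-FEEDBACK NETWORKS

The Gated Network never orthonormalizes its weights explicitly. Nevertheless, it follows (3) on the same inputs throughout learning. Let $\kappa=\lambda_1/\lambda_n$.

**THEOREM 2.** *Run (3) and (5)–(6) on the same Gaussian inputs, with $W(0)=Q(0)$. Put $\omega=\gamma\ell^3(p\lambda_1+\operatorname{tr}C)$, and assume $K_0\kappa\omega\ell^2\le1$. With probability at least $1-\delta$,*

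$$\max_{t\le N}\ \max_{j\le p}\|w_j(t)-q_j(t)\|\le K\ell\sqrt{\kappa\omega}.\tag{12}$$

By (2), $p\lambda_1+\operatorname{tr}C\le3\lambda_1r$. Corollary 1 therefore holds for the Gated Network after multiplying the right sides of (9) and (10) by $\kappa\ell^4$. For bounded $\kappa$, a local rule with a shared feedback signal learns the full eigenbasis from nearly as few samples as any estimator.

Fixed neuron parameters behave differently. Linearize one step of (4) at the desired weights $w_j=c_j/\sqrt{\theta_j}$. A perturbation $V$ of the weight matrix then obeys

$$V(t)=V(t-1)-\gamma\mathcal L_{x(t)}V(t-1),\tag{13}$$

where $\mathcal L_x$ is a linear operator. Call (13) mean-square stable if $E\|V(t)\|^2\to0$ for every $V(0)$.

**THEOREM 3.** *Let $p=n\ge2$, let the spectrum be (11), and put $\rho=\theta_n/\theta_1$. If (13) is mean-square stable, there is a nonzero $V(0)$ such that*

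$$EV(t)=(1-\nu)^tV(0),\qquad 0<\nu\le 64\rho\log\rho\,/n^3.\tag{14}$$

For bounded $\rho$, even this local relaxation takes order $n^3$ samples. The Gated Network completes its learning from a random start in about $n^2$. A related slowdown of symmetry breaking in regularized linear autoencoders was found by Bao, Lucas, Sachdeva, and Grosse (2020).

## 5. LEARNING MINOR COMPONENTS

Replace the factor in (3) by its inverse, which gives the anti-Hebbian recursion

$$Q(t)=\mathrm{GS}\left[\left(I-\frac{\gamma x(t)x(t)^T}{1+\gamma\|x(t)\|^2}\right)Q(t-1)\right].\tag{15}$$

**COROLLARY 2.** *Theorem 1 holds for (15), with $\Pi_k$ replaced by $I-\Pi_{n-k}$ and with $r_k,g_k$ replaced by $r_{n-k},g_{n-k}$.*

*Proof.* For an invertible matrix $F$ and a subspace $\mathcal U$, $(F^{-T}\mathcal U)^\perp=F\mathcal U^\perp$. The orthogonal complement of the first $k$ columns therefore evolves as the span of $n-k$ columns under (3), from a uniform start. ∎

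Only $k$ weight vectors are stored, and no bound of the form $\lambda_i<1$ is required.

## 6. CONCLUSIONS

For independent Gaussian inputs, the classical recursion learns a full eigenbasis at the minimax sample size, up to logarithms. When the condition number is bounded, the same is possible with local updates and a shared feedback signal.

The results have several limits. The gain must be chosen from the horizon and the gap, and the proof of Theorem 1 uses Gaussianity. The bounds need not be optimal for an individual ill-conditioned spectrum: for a power law, Lemma 1 gives only order $p^2$. Theorem 3 concerns the linearized Weighted Subspace Algorithm and is not a lower bound for every nonlinear trajectory. The minor-component result uses explicit orthonormalization.

## APPENDIX: PROOFS OF THEOREMS

### Proof of Theorem 1

As in Jain et al. (2016), the algorithm is viewed as one matrix product applied to the initial weights. An auxiliary trajectory, started at the correct subspace, is first shown to stay near it. Contraction along this trajectory then gives convergence from a random start.

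Use the eigenvectors as coordinates and omit the index $k$ from $g,\mu,r$. Split $x=(u,v)$ and $C=\operatorname{diag}(C_1,C_2)$ after coordinate $k$. Put

$$d_i=|\lambda_i-\mu|,\qquad D_1=C_1-\mu I,\qquad D_2=\mu I-C_2,\qquad \eta=\gamma\lambda_1r.$$

For an $(n-k)\times k$ matrix $T$, define

$$a=v-Tu,\qquad h=u+T^Tv,\qquad s=h^Tu,\qquad \phi=\gamma/(1+\gamma s),$$

$$T'=T+\phi ah^T,\qquad A^{-1}=I-\phi uh^T,\qquad B=I+\phi av^T.\tag{A-1}$$

Direct multiplication gives

$$(I+\gamma xx^T)\binom IT=\binom I{T'}A,\qquad (-T',I)(I+\gamma xx^T)=B(-T,I).\tag{A-2}$$

Iterate from $T_0=0$, and let $U_t=T_tC_1^{1/2}/\sqrt\mu$. Then $\|T_t\|\le\|U_t\|$.

To avoid small denominators, replace $\phi$ by a smooth function of $s$ that agrees with it for $|\gamma s|\le1/2$ and satisfies

$$\gamma/2\le\phi\le3\gamma,\qquad|\phi'|\le K\gamma^2,\qquad|\phi''|\le K\gamma^3.$$

Define $T'$, $A^{-1}$ and $B$ by (A-1) with this function. Stop at the first time $\tau$ for which $\|U_\tau\|>1$. The modification is removed at the end. One-step expectations below are conditional on the past, with $\|U\|\le1$.

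We have

$$E aa^T=C_2+\mu UU^T\preceq2\mu I,\qquad E hh^T\preceq2C_1,$$

$$\|E ax^T\|\le2\sqrt{\mu\lambda_1},\qquad \|(E xh^T)C_1^{-1}\|\le2.\tag{A-3}$$

For $i>k$, put $\tilde\lambda_i=\lambda_i+\mu\mathbf 1\{i\le2k\}$. Since $UU^T\preceq I$ and $\operatorname{tr}UU^T\le k$, every diagonal $F\succeq0$ with nonincreasing entries satisfies the first of the bounds

$$E a^TFa\le\sum_{i>k}F_{ii}\tilde\lambda_i,\qquad \sum_{i>k}\tilde\lambda_i/d_i\le3r.\tag{A-4}$$

The second follows from $\mu/d_i=1+\lambda_i/d_i$ and $k\le r$.

Let $\gamma_t$ be the conditional mean of $\phi(s)$ at step $t$. Gaussian integration by parts gives

$$E\{\phi(s)xx^T\}=\gamma_tC+CJC,\qquad J=E\nabla_x^2\phi(s),\qquad\|J\|\le K\gamma^2.\tag{A-5}$$

For the last bound, $s=\|u\|^2+v^TTu$ has Hessian norm at most 3, so $\|J\|\le K\gamma^2+K\gamma^3\lambda_1$.

Put $\bar\gamma=E\phi(\|u\|^2)$. In the Taylor expansion in $v^TTu$, the linear term has mean zero. Since $E(v^TTu)^2\le\mu^2k$,

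$$|\gamma_t-\bar\gamma|\le K\gamma^3\mu^2k\le K\gamma^2\mu.\tag{A-6}$$

**LEMMA A1.** *With probability at least $1-\delta/8$, $\tau>N$ and $\|U_t\|\le K\sqrt{\eta\ell}$ for all $t\le N$.*

*Proof.* The increment of $U$ is $\phi ab^T$, where $b=C_1^{1/2}h/\sqrt\mu$. Also $E ab^T=-D_2U-UD_1$. With $P_i=e^{-\bar\gamma D_i}$, write

$$U'=P_2UP_1+(\phi ab^T-E\phi ab^T)+RC_1^{3/2},\qquad\|R\|\le K\gamma^2\sqrt{\lambda_1}.\tag{A-7}$$

There are three contributions to $R$. The contribution of $CJC$ is bounded by (A-3) and (A-5). The contribution of $\gamma_t-\bar\gamma$ is bounded by (A-6). The last comes from the Taylor remainders of $P_1,P_2$. For the latter two, use $\|D_2\|\le\mu$, $D_1\preceq C_1$, and $\mu I\preceq C_1\preceq\lambda_1I$.

For $j\le k$, $\lambda_j^{3/2}\le2(\mu^{3/2}+d_j^{3/2})$ and $g/2\le d_j\le\lambda_1$. Hence

$$\sum_{m\ge0}\|C_1^{3/2}P_1^m\|\le K\sum_{m\ge0}\left[\mu^{3/2}e^{-m\bar\gamma g/2}+\min\{\lambda_1^{3/2},(m\gamma)^{-3/2}\}\right]\le\frac K\gamma\left(\frac{\mu^{3/2}}g+\sqrt{\lambda_1}\right).$$

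When (A-7) is iterated, all the remainder terms therefore contribute at most $K\eta$.

Fix a final time $t$. The noise entering at time $t-m$ contributes $X_m-EX_m$, where

$$X_m=\phi\,(P_2^ma)(P_1^mb)^T.$$

Set $X_m=0$ if the process has already stopped. By Hölder's inequality and the Gaussian moment bounds, conditionally on the past,

$$E\{X_mX_m^Te^{\beta\|X_m\|}\}\preceq K\gamma^2\sum_{j\le k}\lambda_j^2e^{-2m\bar\gamma d_j}\,I,\tag{A-8}$$

$$E\{X_m^TX_me^{\beta\|X_m\|}\}\preceq K\gamma^2\Big(\sum_{i>k}\tilde\lambda_ie^{-2m\bar\gamma d_i}\Big)\frac{C_1^2P_1^{2m}}\mu,\tag{A-9}$$

whenever $\beta\eta$ is sufficiently small. The exponential factor has bounded moments because $E\|a\|^2\le\mu r$ and $E\|b\|^2\le2\lambda_1^2r/\mu$.

The sum over $m$ of the right side of (A-8) is at most $K\eta I$. The corresponding sum for (A-9) is diagonal, with $j$th entry at most

$$K\gamma\frac{\lambda_j^2}\mu\sum_{i>k}\frac{\tilde\lambda_i}{\lambda_j-\lambda_i}\le K\gamma\lambda_1\sum_{i>k}\frac{\tilde\lambda_i}{d_i}\le K\eta.$$

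Here $\lambda_j/(\lambda_j-\lambda_i)\le\mu/(\mu-\lambda_i)$ was used.

For adapted symmetric matrices $Z_i$ with the required exponential moments,

$$\operatorname{tr}\exp\Big(\sum_i Z_i-\sum_i\log E_{i-1}e^{Z_i}\Big)$$

is a supermartingale (Tropp, 2011). Apply this to $\beta$ times the matrices $\left(\begin{smallmatrix}0&X_m\\X_m^T&0\end{smallmatrix}\right)$, in chronological order. Use $e^Z\preceq I+Z+Z^2e^{\|Z\|}$ and $\log F\preceq F-I$. Markov's inequality gives

$$\Pr\Big\{\Big\|\sum_m(X_m-EX_m)\Big\|>K\beta\eta+3\ell/\beta\Big\}\le ne^{-3\ell}\le\frac\delta{8N}.$$

Choose $\beta=\sqrt{\ell/\eta}$ and take a union bound over $t$. Then $\|U_t\|\le K\sqrt{\eta\ell}<1$ for all $t\le\min(N,\tau)$, which also excludes $\tau\le N$. ∎

**LEMMA A2.** *Let $\mathcal A^{-1}=A_1^{-1}\cdots A_N^{-1}$ and $\mathcal B=B_N\cdots B_1$. Except on an event of probability $\delta/4$, if $\tau>N$ then*

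$$\|\mathcal A^{-1}\|\,\|\mathcal B\|\le K\sqrt n\,r\,\delta^{-1}e^{-\gamma gN/4}.$$

*Proof.* For a vector $f$, let $V(f)=f^TD_2^{-1}f$. In the expansion of $EV(Bf)$, the term $\gamma_tC$ in (A-5) contributes

$$2\gamma_t\big(\mu V(f)-\|f\|^2\big).$$

The term $CJC$ contributes at most $K\gamma^2\mu\sqrt{\mu\lambda_1}\,\|f\|^2/g$. By (A-4), the term quadratic in $\phi$ contributes at most $K\gamma^2\mu r\|f\|^2$. Both are at most $K\gamma\eta\|f\|^2$. Since $\eta$ is small and $\|f\|^2\ge gV(f)/2$,

$$EV(Bf)\le e^{\gamma_t(2\mu-g/2)}V(f).\tag{A-10}$$

Next put $\Omega=C_1D_1^{-1}$ and $\tilde V(f)=f^T\Omega f$. Note that $\Omega\succeq I$ and $\operatorname{tr}\Omega\le r$. For $A^{-T}f=f-\phi hu^Tf$, the main term is

$$-2\gamma_t\big(\mu\tilde V(f)+f^TC_1f\big).$$

The term $CJC$ contributes at most $K\gamma^2r\|C_1f\|^2$. The quadratic term contributes at most $K\gamma^2\operatorname{tr}(\Omega C_1)f^TC_1f$. Both are at most $K\gamma\eta f^TC_1f$. Since $f^TC_1f\ge g\tilde V(f)/2$,

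$$E\tilde V(A^{-T}f)\le e^{-\gamma_t(2\mu+g/2)}\tilde V(f).\tag{A-11}$$

Sum each inequality over the columns of the corresponding product. Dividing by the accumulated exponential factors gives two nonnegative stopped supermartingales, with initial values at most $2n/g$ and $r$. Put $\Gamma=\sum_t\gamma_t\ge\gamma N/2$. Markov's inequality, used twice, gives

$$\|\mathcal B\|^2\le\frac{16n\mu}{g\delta}e^{(2\mu-g/2)\Gamma},\qquad\|\mathcal A^{-1}\|^2\le\frac{8r}\delta e^{-(2\mu+g/2)\Gamma}.$$

The terms $2\mu\Gamma$ cancel on multiplication. Finally, $\mu/g\le r$. ∎

*Completion of the proof.* With probability at least $1-\delta/8$, every input satisfies $\|x(t)\|^2\le K\ell\operatorname{tr}C\le1/(4\gamma)$. On this event and that of Lemma A1, $|\gamma s|\le1/2$ at every step. The modification of $\phi$ is then inactive, and (A-2) applies.

Let $\Phi$ be the product of the $N$ factors $I+\gamma xx^T$. By (A-2), its first $k$ rows have the form $(\mathcal A,*)$, and

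$$(-T_N,I)\Phi=\mathcal B(0,I).$$

Represent the initial subspace as the range of a standard Gaussian $n\times k$ matrix $G$, independent of $\Phi$. Conditionally on $\Phi$, the first $k$ rows of $\Phi G$ can be written as $\Sigma^{1/2}G_0$. Here $\Sigma\succeq\mathcal A\mathcal A^T$, and $G_0$ is a standard Gaussian $k\times k$ matrix.

The bound $\Pr\{\sigma_{\min}(G_0)\le\xi/\sqrt k\}\le K\xi$ (Edelman, 1988) and Markov's inequality give, with probability at least $1-\delta/4$,

$$\sigma_{\min}(\Phi G)\ge\frac\delta{K\sqrt k\,\|\mathcal A^{-1}\|},\qquad\|G\|\le K\sqrt{nk/\delta}.$$

If $\hat Q$ is an orthonormal basis of the range of $\Phi G$, then

$$\|\hat\Pi_k-\Pi_k\|=\|(0,I)\hat Q\|\le\|T_N\|+\frac{\|\mathcal B\|\,\|G\|}{\sigma_{\min}(\Phi G)}.$$

Lemmas A1 and A2 now give (8). The failure probabilities sum to less than $\delta$. ∎

### Proof of Theorem 2

Let $y_{\mathcal I}$ denote $y$ with the entries outside $\mathcal I$ set to zero. Equations (5)–(6) read

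$$W'=(I+\gamma xx^T)W(I-\gamma M),\qquad M=\operatorname{diag}(y_j^2)+\alpha y_{\mathcal I}y_{\mathcal J}^T.$$

The matrix $M$ is upper triangular. As long as $\gamma y_j^2<1$, it follows that $W(t)=Q(t)R(t)$, with $R(t)$ upper triangular and positive on the diagonal. It remains to control $S=W^TW=R^TR$.

Put $Y=S-I$ and suppose that $\|Y\|\le1/2$. Call a step *good* if $\max_jy_j^2\le\Lambda=K\lambda_1\ell$ and $\|x\|^2\le K\ell\operatorname{tr}C$. The constants can be chosen so that a step is bad with conditional probability at most $\delta/(12N)$. In the following one-step calculation, all increments and the matrices $M$, $F$, $yy^T$ are set to zero on a bad step.

With $F=(2+\gamma\|x\|^2)yy^T$, the increment of $Y$ is

$$\Delta=\gamma(F-M^TS-SM)+\gamma^2(M^TSM-M^TF-FM)+\gamma^3M^TFM.\tag{A-12}$$

Since $\alpha2^{m-1}\le2Lp$, we have $\gamma\|M\|+\gamma\|F\|\le K\omega$.

At each level $m$ the blocks are disjoint, and each has probability $2/\alpha$. Also $\|y_{\mathcal J}\|^2\le2^{m-1}\Lambda$ and $Eyy^T\preceq2\lambda_1I$. The contribution of this level to $E\{\alpha^2\|y_{\mathcal J}\|^2y_{\mathcal I}y_{\mathcal I}^T\}$ is therefore at most $KLp\Lambda\lambda_1I$. The same holds with $\mathcal I,\mathcal J$ exchanged. Sum over the levels, and use $F^2\preceq9p\Lambda yy^T$. This gives

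$$\gamma^2E\{MM^T+M^TM+F^2\}\preceq K\gamma\omega\lambda_1I.\tag{A-13}$$

Let $\bar M=EM$ and $H=Eyy^T$. Equation (7) implies $\bar M+\bar M^T=2H$. By Cauchy–Schwarz, removing bad steps removes at most half the variance of any linear function of $y$. Hence $H\succeq\lambda_nI/4$.

Equations (A-12) and (A-13) yield

$$\|\Delta\|\le K\omega,\qquad E\Delta^2\preceq K\gamma\omega\lambda_1I,$$

$$\|E\Delta+\gamma(\bar M^TY+Y\bar M)\|\le K\gamma\omega\lambda_1.\tag{A-14}$$

For the second bound, each term of (A-12) is $\gamma SM$, $\gamma M^TZ$, or $\gamma FZ$, up to sign, with $\|Z\|\le K$. For the third, use $\pm(M^TF+FM)\preceq M^TM+F^2$.

Let $\Psi(Y)=\operatorname{tr}\cosh(\beta Y)$, where $\beta\ge1$ and $\beta\|\Delta\|\le1$. Apply the Golden–Thompson inequality, $\operatorname{tr}e^{Z_1+Z_2}\le\operatorname{tr}(e^{Z_1}e^{Z_2})$ for symmetric matrices, with both signs. Together with $e^{\pm\beta\Delta}\preceq I\pm\beta\Delta+\beta^2\Delta^2$ and (A-14), it gives

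$$E\Psi(Y+\Delta)\le\Psi(Y)-2\gamma\operatorname{tr}\{H\,\beta Y\sinh(\beta Y)\}+K_1\beta^2\gamma\omega\lambda_1\Psi(Y),$$

with $K_1$ absolute. Only $\bar M+\bar M^T$ appears because $Y$ commutes with $\sinh(\beta Y)$.

Choose $\beta^2=1/(4K_1\kappa\omega)$. The hypothesis of the theorem ensures both conditions on $\beta$. Since $\xi\sinh\xi\ge\cosh\xi-1$,

$$E\Psi(Y+\Delta)\le(1-\gamma\lambda_n/4)\Psi(Y)+\gamma\lambda_np/2.$$

Let $\mathcal E_t$ be the event that the first $t$ steps are good and that $\|Y\|\le1/2$ at all earlier times. Induction from $\Psi(0)=p$ gives $E\{\Psi(Y_t)\mathbf 1_{\mathcal E_t}\}\le2p$. Therefore

$$\Pr\{\mathcal E_t,\ \|Y_t\|>3\ell/\beta\}\le4pe^{-3\ell}\le\delta/(2N).$$

Since $3\ell/\beta\le1/2$, a union bound shows that, with probability at least $1-\delta$, all steps are good and $\|Y_t\|\le K\ell\sqrt{\kappa\omega}$ for every $t\le N$.

Finally, let $f$ be the part of column $j$ of $R$ above the diagonal, and let $R_0$ be the preceding principal block. Then $R_0^Tf$ is part of a column of $Y$, so $\|f\|\le\sqrt2\|Y\|$. From $R_{jj}^2=1+Y_{jj}-\|f\|^2$ it follows that $|R_{jj}-1|\le2\|Y\|$. Thus $\|w_j-q_j\|\le3\|Y\|$, which proves (12). ∎

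### Proof of Theorem 3

In eigenvector coordinates, the equilibrium is $W=\Theta^{-1/2}$, where $\Theta=\operatorname{diag}(\theta_j)$. Differentiating (4) gives

$$\mathcal L_xV=-xx^TV+Vyy^T\Theta+W(V^Txy^T+yx^TV)\Theta.$$

Here $y^T\Theta y=\|x\|^2$. On the $n^2$-dimensional space of matrices,

$$\operatorname{tr}\mathcal L_x=\|x\|^2+\|y\|^2\operatorname{tr}\Theta\le2\rho n\|x\|^2.$$

Every matrix $V=fy^T\Theta$ with $0\ne f\perp x$ is an eigenvector with eigenvalue $\|x\|^2$. This eigenvalue thus has multiplicity at least $n-1$.

Suppose that (13) is mean-square stable. The second moments obey a finite-dimensional linear recursion, so they decay geometrically. Hence $\sum_{t\ge0}E\operatorname{tr}\{V(t)^TV(t)\}$ defines a squared Euclidean norm of $V(0)$, which strictly decreases in expectation in one step.

Sum this decrease over an orthonormal basis for that norm. By Schur's inequality, the eigenvalues $\zeta_i$ of $\mathcal L_x$ then satisfy $E\sum_i|1-\gamma\zeta_i|^2<n^2$. Consequently,

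$$\gamma(n-1)E\|x\|^4<4\rho nE\|x\|^2.$$

Since $E\|x\|^4\ge(\operatorname{tr}C)^2$ and $\operatorname{tr}C\ge n$, this gives $\gamma\le8\rho/n$.

Choose $j$ such that $\sigma=\theta_{j+1}/\theta_j$ satisfies $\log\sigma\le\log\rho/(n-1)$. With $g=1/n$, the operator $E\mathcal L_x$ acts on the two entries $(V_{j+1,j},V_{j,j+1})$ by

$$\begin{pmatrix}g+\lambda_{j+1}/\sigma&\lambda_j/\sqrt\sigma\\ \lambda_{j+1}\sqrt\sigma&\lambda_j\sigma-g\end{pmatrix}.$$

Its trace is $\lambda_j\sigma+\lambda_{j+1}/\sigma$, and its determinant is $g(\sigma-1)(\lambda_j+\lambda_{j+1}/\sigma)$. Both eigenvalues are real and positive. The smaller is at most twice the determinant divided by the trace, and hence at most

$$4g(1-1/\sigma)\le4g\log\sigma\le8\log\rho\,/n^2.$$

Take its eigenvector as $V(0)$. Multiplying this bound by $\gamma\le8\rho/n$ proves (14). ∎
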